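# Smoothing Adapts to the Spectrum

Claude

*Autonomous unpublished manuscript*

## Optimal Sample Complexity for Single Index Models under Any Gaussian Covariance

**Abstract.** We consider a single index model $\sigma(w^\star\cdot x)$ whose input is Gaussian with an arbitrary, unknown covariance $\Sigma$. For $\Sigma=I_d$, Damian, Nichani, Ge and Lee [1] proved that SGD on a smoothed loss reaches error $\epsilon$ from $\tilde O(d^{k/2})+O(d/\epsilon)$ samples, where $k$ is the information exponent. For other covariances, the known upper and lower bounds can be polynomially far apart. We extend their guarantee to every $\Sigma$ and every $w^\star$, with a bound in which $d$ does not appear and in which $k$ may be the generative exponent. Our algorithm makes one pass, stores $O(d)$ numbers, and is not given $\Sigma$. For targets in general position, its sample threshold is an explicit maximum over the scales of the spectrum. For bounded links with label noise, we prove a low-degree lower bound that matches this threshold up to logarithmic factors, for every spectrum. When the eigenvalues decay as $j^{-a}$ with $1/2<a<1$, the threshold drops from $d^{k/2}$ to $d^{k(1-a)}+d$.

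## 1 Introduction

Single index models are a standard test case for how gradient methods find a hidden feature, and for isotropic Gaussian inputs their sample complexity is well understood. If the link function has information exponent $k\ge3$, online SGD needs about $d^{k-1}$ samples [2]. The main theorem of [1] lowers this to $\tilde O(d^{k/2})$ by smoothing the loss. After the best transformation of the labels, this rate is optimal for statistical queries and low-degree polynomials [3].

Real inputs are rarely isotropic. One can estimate the covariance $\Sigma$, whiten the data, and apply [1]. This takes $d^2$ memory and still costs $d^{k/2}$ samples, however fast the spectrum decays. Unsmoothed gradient methods do benefit from anisotropy [7, 9], but their guarantees are analogues of the slower rate $d^{k-1}$. Braun, Ha Quang and Imaizumi [9] point out the resulting gap between upper and lower bounds, and note that smoothing removes it in the isotropic case.

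We determine the sample threshold for every spectrum. Normalize the eigenvalues $\lambda_j$ of $\Sigma$ to sum to one. For a target in general position, the threshold is, up to logarithms,
$$N^\star=\max_\gamma\frac{\gamma}{Q(\gamma)^{k-1}},\qquad Q(\gamma)=\sum_j\lambda_j\min(1,\gamma\lambda_j),$$
where $\gamma$ runs from $1/\|\Sigma\|_F$ until $Q(\gamma)$ reaches $1/2$. Beyond this threshold, the error is that of linear regression. For isotropic data the maximum is at the left endpoint and equals $d^{k/2}$. In general it can be interior, and polynomially larger than the values at both endpoints.

The upper bound rests on an exact identity. The smoothed gradient defines a new label whose best linear predictor is a multiple of $w^\star$, whatever $\Sigma$ is. We fit this label repeatedly by least squares SGD and double the learning rate between fits, so that each band of eigendirections supplies the signal needed to learn the next.

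Section 3 describes the model and the algorithm, and Section 4 states the results. Section 5 explains the argument and Section 6 discusses its scope. Complete proofs are in the appendices.

## 2 Related Work

Damian, Pillaud-Vivien, Lee and Bruna [3] replaced the information exponent by the generative exponent, which allows label transformations. They proved $d^{k/2}$ lower bounds and attained this rate, without logarithms, by a partial trace estimator. Chen et al. [4] reach $\tilde O(d^{k/2})$ for the generative exponent by gradient training, and also treat sparse targets. Wei, Damian and Lee [6] replace explicit smoothing by averaged Langevin dynamics. Joshi et al. [5] treat spherically symmetric inputs and show that smoothing works by exploiting $\|x\|$, an observation our smoothed label builds on. All of these works assume rotationally invariant inputs. Smoothing itself was developed for tensor PCA [11, 12].

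The closest results are [7] and [9]. Mousavi-Hosseini et al. [7] analyze a normalized gradient flow started at overlap $\alpha_0$. They obtain $\tilde O(d\,\varkappa^2\alpha_0^{-2(k-1)})$ samples, where $\varkappa$ is the condition number of $\Sigma$, and preconditioning removes $\varkappa$. Ba et al. [8] study a spike aligned with the target. Braun et al. [9] assume $w^{\star\top}\Sigma w^\star\gtrsim\|\Sigma\|\|w^\star\|^2$ and show that plain SGD achieves weak recovery from about $(\operatorname{tr}\Sigma/\|\Sigma\|)^{k-1}$ samples. They also give a correlational query lower bound, which does not match. Mean-field Langevin dynamics adapts to an effective dimension, but without a general polynomial runtime guarantee [10].

Several of our tools are borrowed. The bias–variance analysis of tail-averaged SGD follows [13, 14]. Normalizing by the empirical variance of the preactivation is from [7], and leaving a saddle by a random perturbation is standard [18]. The lower bound adapts the cumulant method of Schramm and Wein [15]. Related low-degree estimation bounds are known for clustering [16] and tensor PCA [17].

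## 3 Setting

### 3.1 Data distribution and label transformation

We observe independent samples
$$x\sim N(0,\Sigma),\qquad y=\sigma(z)+N(0,\varsigma^2),\qquad z=w^\star\cdot x,$$
where $\|w^\star\|_\Sigma=1$ and $\|w\|_\Sigma:=\|\Sigma^{1/2}w\|$. As in [1], the link $\sigma$ is known and differentiable, and $\sigma'$ grows at most polynomially. We measure performance by
$$L(w)=\tfrac12\mathbb E\big(\sigma(w\cdot x)-\sigma(w^\star\cdot x)\big)^2,\qquad \operatorname{err}(w)=\min_\pm\|w\pm w^\star\|_\Sigma^2 .$$
In the setting of [1], $L$ is the population loss used there.

Our algorithm commutes with rotating and rescaling $x$. In the statements and proofs we may therefore assume
$$\Sigma=\operatorname{diag}(\lambda),\qquad\lambda_1\ge\dots\ge\lambda_d>0,\qquad\operatorname{tr}\Sigma=1.$$
We write $g=\Sigma^{-1/2}x\sim N(0,I)$ and $u=\Sigma^{1/2}w^\star$, so that $\|u\|=1$ and $z=u\cdot g$.

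**Assumption 1.** We are given $k\ge2$ and a function $\psi$ such that $\mathbb E[\psi(y)z^j]=0$ for $0\le j<k$ and $\mathbb E[\psi(y)z^k]=1$. Moreover, for some constant $C$, $(\mathbb E|\psi(y)|^p)^{1/p}\le p^{C}$ for all $p\ge2$.

**Example 1.** Let $He_j$ be the monic Hermite polynomials and $c_j=\mathbb E[\sigma(z)He_j(z)]$.

- The *information exponent* is the least $k\ge1$ with $c_k\ne0$. For this $k$, take $\psi(y)=(y-c_0)/c_k$.
- The *generative exponent* [3] is the least $k\ge1$ with $\mathbb E[He_k(z)\mid y]\not\equiv0$, and it is never larger. For this $k$, take $\psi$ proportional to $\mathbb E[He_k(z)\mid y]$.

### 3.2 Algorithm: online SGD on a smoothed label

Given estimates $\hat\tau\approx\operatorname{tr}\Sigma$ and $\hat\gamma\asymp1/\|\Sigma\|_F$, define the *smoothed label*
$$t_w(x,y)=\psi(y)\,P\big(w\cdot x,\ \hat\gamma(\|x\|^2-\hat\tau)\big),\qquad P(a,r)=\sum_{0\le 2j\le k-1}\binom{k-1}{2j}(2j-1)!!\,a^{k-1-2j}r^j .$$
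To see the connection with smoothing, let $H(a)=(\hat\gamma\hat\tau)^{k/2}He_k(a/\sqrt{\hat\gamma\hat\tau})$. Comparing generating functions gives
$$t_w(x,y)\,x=\tfrac1k\nabla_w\,\mathbb E_{\xi\sim N(0,I)}\Big[\psi(y)H\big((w+\sqrt{\hat\gamma}\,\xi)\cdot x\big)\Big].$$
For isotropic data the perturbation has $\Sigma$-norm of order $d^{1/4}$, which is the radius chosen in [1].

> **Round$(w,\gamma,m)$.** Start from $\theta_0=0$. For $i=0,\dots,2m-1$, draw a new sample and set
> $$\theta_{i+1}=\theta_i+\tfrac{\gamma}{m}\big(t_w(x_i,y_i)-\theta_i\cdot x_i\big)x_i .$$
> Let $\bar\theta=\frac1m\sum_{i=m+1}^{2m}\theta_i$. Draw $m$ new inputs $x_i'$ and return $\bar\theta\big/\big(\frac1m\sum_i(\bar\theta\cdot x_i')^2\big)^{1/2}$.

> **Algorithm 1.** The parameters are integers $\iota,B,T$, and $\kappa=\iota^{-C_0}$.
>
> *Calibration.* From $2B$ inputs compute $\hat\tau=\frac1B\sum_i\|x_i\|^2$ and $\hat\gamma=2\big(\frac1B\sum_i(x_i\cdot x_i')^2\big)^{-1/2}$. Set $w=0$ and $\gamma=\hat\gamma$.
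>
> *Stage 1.* Repeat $2\iota$ times: draw a new input $x$ and set $w\leftarrow\text{Round}(w+\hat\gamma x/\iota,\ \hat\gamma,\ B)$.
>
> *Stage 2.* While $2\gamma\le\kappa B/\hat\tau$: set $\gamma\leftarrow2\gamma$ and then $w\leftarrow\text{Round}(w,\gamma,B)$.
>
> *Stage 3.* Set $w\leftarrow\text{Round}(w,\kappa T/\hat\tau,T)$. Output the $\hat w\in\{w,-w\}$ with the smaller squared prediction error on $T$ new samples.

Each sample is used once and costs $O(d)$ operations. The memory is $O(d)$ numbers.

### 3.3 Spectral quantities

For $\gamma>0$, let $A_\gamma=\operatorname{diag}(\min(1,\gamma\lambda_j))$. This is a soft projection onto the eigenvalues above $1/\gamma$. The share of the target that it captures, and its degrees of freedom, are
$$q(\gamma)=u^\top A_\gamma u,\qquad \operatorname{df}(\gamma)=\|A_\gamma\|_F^2 .$$

**Definition 1.** Fix a constant $\rho\in(0,1/2]$. Let $\gamma_0=1/\|\Sigma\|_F$, and let $\gamma_1$ be the least $\gamma\ge\gamma_0$ with $q(\gamma)\ge\rho$. Set
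$$N(\Sigma,w^\star)=\gamma_1+\max_{\gamma_0\le\gamma\le\gamma_1}\frac{\operatorname{df}(\gamma)}{q(\gamma)^k}.$$

**Definition 2.** For a probability vector $s\in\mathbb R^d$, let $Q_s(\gamma)=\sum_js_j\min(1,\gamma s_j)$. Let $\gamma_-=1/\|s\|_2$, and let $\gamma_+$ be the least $\gamma\ge\gamma_-$ with $Q_s(\gamma)\ge1/2$. Set
$$N^\star(s)=\max_{\gamma_-\le\gamma\le\gamma_+}\frac{\gamma}{Q_s(\gamma)^{k-1}},\qquad \mathcal E_s(n)=\sum_j\min(s_j,1/n).$$

Unless stated otherwise, constants depend only on $\sigma,\varsigma,\psi,k,\rho$. They never depend on $d$, $\Sigma$ or $w^\star$.

## 4 Main Results

Our main theorem holds for every covariance and every target.

**Theorem 1.** *There are constants $C_0,C$ with the following property. Suppose that $\iota\ge C$, $\ 6N(\Sigma,w^\star)/\kappa\le B\le e^\iota$, and $T\ge B$. Then, with probability at least $1-e^{-\iota/2}$, Algorithm 1 uses $O(\iota B+T)$ samples and*
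$$L(\hat w)+\operatorname{err}(\hat w)\le C\Big(\sum_ju_j^2e^{-\kappa T\lambda_j}+\frac{\operatorname{df}(\kappa T)+1/\kappa}{T}\Big).\tag{1}$$

For failure probability $\delta$ one can take $\iota\asymp\log(N/\delta)$, so that $1/\kappa$ is polylogarithmic. The right side of (1) is the usual bias–variance bound for averaged SGD in *linear* regression. The nonlinearity therefore costs only an additive $\tilde O(N)$ samples. Two special cases compare directly with earlier work.

- **Isotropic data.** If $\Sigma=I/d$, then $N\le d+d^{k/2}$. For $k\ge3$ and $\iota=\lceil\log^2d\rceil$, the bound (1) is $O(d/T)$. This recovers the rate $\tilde O(d^{k/2})+O(d/\epsilon)$ of [1], without its assumption on the initial overlap.
- **The setting of [9].** If $\|w^\star\|^2\lesssim1/\lambda_1$, Markov's inequality puts half the mass of $u$ on eigenvalues of order $\lambda_1$. Hence $\gamma_1\lesssim1/\lambda_1$, and $q(\gamma)\gtrsim\gamma\lambda_1$ for $\gamma\le\gamma_1$. Since $\operatorname{df}(\gamma)\le\gamma^2\|\Sigma\|_F^2$,
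$$N\lesssim r_1+r_2^{k/2},\qquad r_1=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|},\qquad r_2=\frac{\|\Sigma\|_F^2}{\|\Sigma\|^2}\le r_1 .$$
The bound in [9] is $r_1^{k-1}$.

Call $w^\star$ *balanced* if $1/2\le|w_j^\star|\le2$ for all $j$, so that it favors no eigendirection. For such targets the bound depends only on the spectrum.

**Corollary 1.** *If $w^\star$ is balanced and $\rho=1/8$, then $N(\Sigma,w^\star)\le CN^\star(\lambda)$ and the right side of (1) is at most $C\mathcal E_\lambda(\kappa T)$. If the direction of $w^\star$ is uniformly random, the same holds with probability $1-\delta$, with $\rho$ and $C$ depending on $\delta$.*

The next two theorems show that both $N^\star$ and $\mathcal E$ are needed. A *degree-$D$ estimator* is a matrix $f$ whose entries are polynomials of total degree at most $D$ in $x_1,\dots,x_n$. Its coefficients may depend arbitrarily on $\Sigma$ and on all the labels.

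**Theorem 2 (Low-degree lower bound).** *Let $\sigma$ be bounded, let $\varsigma>0$, and let $k\ge2$ be the generative exponent. There is $c>0$ such that the following holds for every probability vector $s$. Draw $u_j=\pm\sqrt{s_j}$ with independent uniform signs. If*
$$1\le n\le\frac{c\,N^\star(s)}{(D+2)^{2k+4}},$$
*then every degree-$D$ estimator satisfies $\mathbb E\|f-uu^\top\|_F^2\ge1/2$.*

When $s=\lambda$, the target is uniform on $\{\pm1\}^d$, so it is balanced. Smooth bounded links with any prescribed generative exponent exist [3].

**Theorem 3 (Information-theoretic lower bound).** *If $\varsigma>0$, every estimator based on $n$ samples has $\mathbb E\operatorname{err}(\hat w)\ge c\,(\mathcal E_\lambda(n)-1/n)$ for some balanced $w^\star$.*

The following table evaluates the threshold up to constants, which may depend on $a$.

| Spectrum | $[\gamma_-,\gamma_+]$ | $Q_\lambda(\gamma)$ | $N^\star(\lambda)$ |
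|---|---|---|---|
| $\lambda_j\propto j^{-a}$, $0\le a<\frac12$ | $[\sqrt d,\ d]$ | $\gamma/d$ | $d^{k/2}$ |
| $\lambda_j\propto j^{-a}$, $\frac12<a<1$ | $[d^{1-a},\ d]$ | $(\gamma/d)^{(1-a)/a}$ | $d^{k(1-a)}+d$ |
| $\lambda_j\propto j^{-a}$, $a>1$ | $[1,\ 1]$ | $1$ | $1$ |
| $\lambda_1\in[d^{-1/2},\frac14]$, the rest equal | $[1/\lambda_1,\ d]$ | $\lambda_1+\gamma/d$ | $d/\lambda_1^{k-2}$ |

In the second row, whitening followed by [1] or [3] uses $d^{k/2}$ samples. The bound of [7] from a random start is at least $d^{1+2(k-1)(1-a)}$. For $k\ge3$, both are polynomially larger than $N^\star$. Once $a\ge1-1/k$, the threshold is linear in $d$.

If $\Sigma$ is known and polynomial memory is allowed, we can match Theorem 2 for every nonincreasing profile $s$, without knowing it. This includes the power law source conditions $u_j^2\propto j^{-b}$.

**Corollary 2.** *Suppose that $\Sigma$ is known and that $s_j:=u_j^2$ is nonincreasing. Let $\iota\ge C\log(2d)$, $\ CN^\star(s)/\kappa\le B\le e^\iota$, and $T\ge B$. There is a polynomial time algorithm, not given $s$, that with probability at least $1-2e^{-\iota/2}$ uses $O(\iota B+T)$ samples and achieves $\operatorname{err}(\hat w)\le C(\mathcal E_s(\kappa T)+1/\iota)$.*

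## 5 Proof Sketch

This section is informal, and the proofs do not rely on it.

### 5.1 Smoothing raises the overlap

Let $\alpha=w^\top\Sigma w^\star$. By Assumption 1, the correlation of $\psi(y)$ with a polynomial of degree $k$ depends only on the coefficient of $z^k$. It follows that the best linear predictor of $t_w$ is exactly $\beta w^\star$, where $\beta=P(\alpha,r)$ and $r\asymp q(\gamma_0)$. Without smoothing we would have $\beta=\alpha^{k-1}$. Smoothing replaces each factor $\alpha^2$ by roughly $\max(\alpha^2,q(\gamma_0))$.

### 5.2 The learning rate selects a scale

In whitened coordinates, a round of length $B$ returns roughly $A_\gamma(\beta u+\xi/\sqrt B)$, where $\xi$ is isotropic noise. The squared overlap of this vector with $u$ is at least of order
$$\min\big(q(\gamma),\ B\beta^2q(\gamma)^2/\operatorname{df}(\gamma)\big).$$
Suppose that the previous round achieved $\alpha^2\gtrsim q(\gamma/2)\ge q(\gamma)/2$. Then $\beta^2\gtrsim q(\gamma)^{k-1}$, and the new round achieves $\alpha^2\gtrsim q(\gamma)$ as soon as $B\gtrsim\operatorname{df}(\gamma)/q(\gamma)^k$. The sample size is set by the worst scale along the way. For balanced targets, $q\asymp Q_\lambda$ and $\operatorname{df}\le\gamma Q_\lambda$, which gives $N^\star$.

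### 5.3 No scale can be skipped

Fix $\gamma$, and reveal all coordinates of $u$ with $s_j>1/\gamma$. The correlation achievable by a low-degree estimator is controlled by joint cumulants of tensor powers of $u$. Each of the $t$ samples in a cumulant contributes a factor $nQ^k$. The cumulant vanishes unless hidden coordinates connect all these samples to the entry being estimated. This takes at least $t$ links, and each link costs $1/(\gamma Q)$. The resulting series has ratio $nQ^{k-1}/\gamma$, up to powers of $D$.

## 6 Discussion

### 6.1 Escaping the equator is not always the bottleneck

The isotropic theory suggests that the threshold should be the cost $\|\Sigma\|_F^{-k}$ of leaving the equator plus the cost of linear regression. These are the two endpoint values in Definition 2. Theorem 2 rules this out for low-degree estimators. In the last row of the table, take $k=4$ and $\lambda_1=d^{-1/4}$. Both endpoint values are of order $d$, but $N^\star\asymp d^{3/2}$. The top coordinate is learned early, and the expensive step is passing from it to the bulk.

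### 6.2 Scope of the results

Our improvement in sample size concerns anisotropic data. For $\Sigma\propto I$, the exponent $k/2$ is unchanged and [3] has fewer logarithms. Theorem 2 is unconditional for polynomials, but like other low-degree bounds it is only evidence of hardness for general efficient algorithms. We claim optimality for the balanced and monotone classes above. Targets with other structure, such as sparsity, can be easier than Theorem 1 indicates.

## References

[1] A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models. arXiv:2305.10633.

[2] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[3] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

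[4] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

[5] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.

[6] S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.

[7] A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. A. Erdogdu. Gradient-based feature learning under structured data. arXiv:2309.03843.

[8] J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu. Learning in the presence of low-dimensional structure: a spiked random matrix perspective. *NeurIPS*, 2023.

[9] G. Braun, M. Ha Quang, M. Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. arXiv:2503.23642.

[10] A. Mousavi-Hosseini, D. Wu, M. A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. *ICLR*, 2025.

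[11] A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017.

[12] G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. *J. Phys. A*, 2020.

[13] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.

[14] D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. *COLT*, 2021.

[15] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[16] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT*, 2024.

[17] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[18] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

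[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

## A Background and Notation

### A.1 Moments and concentration

Write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. We use three standard facts, for $p\ge2$.

- **(F1)** A polynomial $f$ of degree $m$ in Gaussian variables satisfies $\|f\|_{L^p}\le p^{m/2}\|f\|_{L^2}$ [19]. With Minkowski's inequality, this gives $\|Mg\|_{L^p}\le\sqrt p\,\|M\|_F$ for any matrix $M$.
- **(F2)** Martingale differences in a Hilbert space satisfy $\|\sum_iX_i\|_{L^p}\le p\,(\sum_i\|X_i\|_{L^p}^2)^{1/2}$. This is Burkholder's square function inequality [20] followed by Minkowski's inequality.
- **(F3)** By Markov's inequality, $\|X\|\le e\|X\|_{L^\iota}$ with probability at least $1-e^{-\iota}$. With (F2), the mean of $m$ independent copies of $X$ is within $e\iota\|X-\mathbb EX\|_{L^\iota}/\sqrt m$ of $\mathbb EX$, with the same probability.

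The mean value theorem, the growth of $\sigma'$ and Cauchy–Schwarz give
$$\mathbb E\big(\sigma(w\cdot x)-\sigma(w'\cdot x)\big)^2\le C\|w-w'\|_\Sigma^2\qquad\text{whenever }\|w\|_\Sigma,\|w'\|_\Sigma\le2.\tag{2}$$

### A.2 Hermite polynomials and cumulants

There is a linear isometry $J_m$ from the symmetric $m$-tensors onto the span of the degree-$m$ Hermite polynomials in $L^2(N(0,I))$. For unit vectors $u$ it satisfies $J_m(u^{\otimes m})=He_m(u\cdot g)/\sqrt{m!}$. The ranges of different $J_m$ are orthogonal [19].

The joint cumulant is the following sum over set partitions:
$$\operatorname{cum}(X_0,\dots,X_t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{i\in S}X_i.$$
It is multilinear, and for $t\ge1$ it is unchanged by adding constants. It vanishes if its arguments split into two independent nonempty families. If all $|X_i|\le1$, its absolute value is at most $(t+1)^{t+1}$. Finally,
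$$\mathbb E\Big[X_0\prod_{i=1}^nX_i\Big]=\sum_{I\subseteq[n]}\operatorname{cum}\big(X_0,(X_i)_{i\in I}\big)\ \mathbb E\prod_{i\notin I}X_i.\tag{3}$$

## B Proof of Theorem 1

The constant $C$ may change from line to line, but it does not depend on $C_0$. We take $C_0$ and $\iota$ large enough for the finitely many inequalities below. *With high probability* means with probability at least $1-Ce^{-\iota}$, conditionally on the past.

The definitions give $\gamma_0\ge1$, and hence $B\ge1/\kappa$. They also give
$$q(\gamma)\le q(2\gamma)\le2q(\gamma),\qquad q(\gamma)\le\|A_\gamma u\|\le\sqrt{q(\gamma)},\qquad\operatorname{df}(\gamma)\le\gamma,$$
and $\operatorname{df}(\gamma)\ge\operatorname{df}(\gamma_0)=1$ for $\gamma\ge\gamma_0$.

### B.1 Computing the smoothed signal

**Lemma 1.** *With high probability, $|\hat\tau-1|\le\|\Sigma\|_F/2\le1/2$ and $\gamma_0\le\hat\gamma\le4\gamma_0$.*

*Proof.* We have $\mathbb E\|x\|^2=1$, $\operatorname{Var}\|x\|^2=2\|\Sigma\|_F^2$ and $\mathbb E(x\cdot x')^2=\|\Sigma\|_F^2$. By (F1) and (F3), the two empirical means have errors at most $\iota^C\|\Sigma\|_F/\sqrt B$ and $\iota^C\|\Sigma\|_F^2/\sqrt B$. Now use $B\ge\iota^{C_0}$. ∎

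From now on we fix $\hat\tau,\hat\gamma$ satisfying Lemma 1.

**Lemma 2.** *Let $\alpha=w^\top\Sigma w^\star$. Then $\mathbb E[t_w\,g]=\beta u$ for a scalar $\beta$ with*
$$|\beta|\ge|\alpha|\max\big(\alpha^2,q(\hat\gamma)\big)^{(k-2)/2}.$$
*If $\|w\|_\Sigma\le3$, then $\|t_w\|_{L^p}\le p^C$ for all $p\ge2$, and $|\beta|\le C$.*

*Proof.* Write $g=zu+g_\perp$, where $g_\perp$ is independent of $(z,y)$. Let $r=\hat\gamma u^\top\Sigma u\ge q(\hat\gamma)$, and fix $g_\perp$. As polynomials in $z$, the quantities $w\cdot x$, $\ \hat\gamma(\|x\|^2-\hat\tau)$ and $g$ have top terms $\alpha z$, $\ rz^2$ and $zu$. So $P(w\cdot x,\hat\gamma(\|x\|^2-\hat\tau))\,g$ has degree at most $k$ in $z$, and its $z^k$ coefficient is $P(\alpha,r)u$. Assumption 1 gives $\beta=P(\alpha,r)$.

All terms of $P(\alpha,r)$ have the same sign, and their coefficients are at least one. If $\alpha^2\ge r$, the first term gives $|\beta|\ge|\alpha|^{k-1}$. If $\alpha^2<r$, use the last term. Its size is at least $|\alpha|r^{(k-2)/2}$ for even $k$, and at least $r^{(k-1)/2}\ge|\alpha|r^{(k-2)/2}$ for odd $k$.

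By Lemma 1, $\hat\gamma(\|x\|^2-\hat\tau)$ has $L^2$ norm at most $C$. The moment bound follows from (F1), Assumption 1 and Hölder's inequality. Finally, $|\beta|=|\mathbb E[t_wz]|\le\|t_w\|_{L^2}$. ∎

### B.2 Concentration for one round

**Lemma 3.** *Let $\|w\|_\Sigma\le3$, $\ m\ge1/\kappa$ and $\gamma\le2\kappa m$. In Round$(w,\gamma,m)$ we have $\bar v:=\Sigma^{1/2}\bar\theta=\beta Au+\zeta$, where $A$ is diagonal and*
$$\tfrac12A_\gamma\preceq A\preceq2A_\gamma,\qquad0\preceq I-A\preceq e^{-\gamma\Sigma}.$$
*With high probability, the noise $\zeta$ and the output $w'$ satisfy*
$$|u\cdot\zeta|\le\frac{\iota^C\|A_\gamma u\|}{\sqrt m},\qquad\|\zeta\|^2\le\frac{C(\operatorname{df}(\gamma)+\iota^C)}{m},\qquad\big|\|w'\|_\Sigma-1\big|\le\frac{\iota^C}{\sqrt m}\le\frac12.$$

*Proof.* Put $\eta=\gamma/m$ and $v_i=\Sigma^{1/2}\theta_i$. Let $\mathcal F_i$ be the history before sample $i$, and let
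$$\xi_i=\big(t_w(x_i,y_i)-v_i\cdot g_i\big)g_i-(\beta u-v_i).$$
Lemma 2 gives $\mathbb E[\xi_i\mid\mathcal F_i]=0$. The update reads $v_{i+1}=(I-\eta\Sigma)v_i+\eta\Sigma(\beta u+\xi_i)$, so
$$v_l=\beta\big(I-(I-\eta\Sigma)^l\big)u+\sum_{i<l}\eta\Sigma(I-\eta\Sigma)^{l-1-i}\xi_i.\tag{4}$$
Averaging over $m<l\le2m$ gives $\bar v=\beta Au+\zeta$ with $\zeta=\sum_{i<2m}M_i\xi_i$, where
$$A=I-\frac1m\sum_{l=m+1}^{2m}(I-\eta\Sigma)^l,\qquad M_i=\frac1m\sum_{l=\max(m,i)+1}^{2m}\eta\Sigma(I-\eta\Sigma)^{l-1-i}.$$
For $m<l\le2m$ we have $\max(0,1-2\gamma\lambda_j)\le(1-\eta\lambda_j)^l\le e^{-\gamma\lambda_j}$. Together with $1-e^{-a}\ge\frac12\min(1,a)$, this proves the bounds on $A$. The $j$th diagonal entry of $mM_i$ is at most $m\eta\lambda_j$, and it is at most $1$ by summing the geometric series. Thus $0\preceq M_i\preceq A_\gamma/m$.

*Stability.* For any $\mathcal F_i$-measurable matrix $M$ and any $p\ge2$, Lemma 2, (F1) and Cauchy–Schwarz give
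$$\mathbb E\big[\|M\xi_i\|^p\mid\mathcal F_i\big]^{1/p}\le p^C(1+\|v_i\|)\|M\|_F.\tag{5}$$
Let $V=\max_{l\le2m}\|v_l\|_{L^{2\iota}}$, which is finite. We have $\sum_{i\ge0}\|\eta\Sigma(I-\eta\Sigma)^i\|_F^2\le\eta\operatorname{tr}\Sigma\le2\kappa$. Applying (F2) and (5) to (4) therefore yields
$$V\le|\beta|+\iota^C\sqrt\kappa\,(1+V)\le|\beta|+\tfrac12(1+V),$$
so $V\le C$.

*Noise.* Let $X_i=M_i\xi_i$ and $S_i=\sum_{l<i}X_l$, and abbreviate $\operatorname{df}=\operatorname{df}(\gamma)$. By (5) and (F2),
$$\|X_i\|_{L^{2\iota}}\le\frac{\iota^C\sqrt{\operatorname{df}}}{m},\qquad\|S_i\|_{L^{2\iota}}\le\iota^C\sqrt{\frac{\operatorname{df}}m},\qquad\|u\cdot\zeta\|_{L^\iota}\le\frac{\iota^C\|A_\gamma u\|}{\sqrt m}.$$
To avoid a logarithmic factor in front of $\operatorname{df}$, expand
$$\|\zeta\|^2=\sum_i\mathbb E[\|X_i\|^2\mid\mathcal F_i]+\sum_i\big(\|X_i\|^2-\mathbb E[\|X_i\|^2\mid\mathcal F_i]\big)+2\sum_iS_i\cdot X_i .$$
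We bound the three sums in $L^\iota$.

1. By (5) with $p=2$, the first is at most $C(1+V)^2\operatorname{df}/m$.
2. By (F2), the second is at most $\iota^C\operatorname{df}/m^{3/2}$. This is at most $\iota^C\sqrt{\operatorname{df}}/m$, because $\operatorname{df}\le\gamma\le m$.
3. By (5) with $M=S_i^\top M_i$ and Cauchy–Schwarz, $\|S_i\cdot X_i\|_{L^\iota}\le\iota^C\sqrt{\operatorname{df}}/m^{3/2}$. By (F2), the third sum is at most $\iota^C\sqrt{\operatorname{df}}/m$.

Since $\iota^C\sqrt{\operatorname{df}}\le\operatorname{df}+\iota^{2C}$, (F3) gives both claims about $\zeta$. Lastly, $\|w'\|_\Sigma^{-2}$ is distributed as $\chi^2_m/m$, so (F3) also gives the claim about $w'$. ∎

### B.3 Analyzing the three stages

Stages 1 and 2 both rely on the following estimate.

**Lemma 4.** *Let $\|w\|_\Sigma\le3$ and $\gamma_0\le\gamma\le2\kappa B$. Write $q=q(\gamma)$, $\ h=\|A_\gamma u\|$ and $b=|\beta|/q^{(k-2)/2}$. If $b\ge4h/\iota^2$, then with high probability the output of Round$(w,\gamma,B)$ has overlap*
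$$|\alpha'|\ge\min\big(\sqrt q/32,\ \iota^2b/16\big).$$

*Proof.* If $\gamma\le\gamma_1$, then $\operatorname{df}(\gamma)/q^k\le N\le\kappa B$. If $\gamma>\gamma_1$, then $\operatorname{df}(\gamma)/q^k\le\gamma/\rho^k\le2\kappa B/\rho^k$. In both cases,
$$1/B\le\operatorname{df}(\gamma)/B\le C\kappa q^k.\tag{6}$$
For $C_0$ large, Lemma 3 now gives $|u\cdot\zeta|\le\iota^{-2}hq^{k/2}$ and $\|\zeta\|\le\iota^{-2}q^{k/2}$. Hence
$$|u\cdot\bar v|\ge q^{k/2}\big(b/2-\iota^{-2}h\big)\ge q^{k/2}b/4,\qquad\|\bar v\|\le q^{k/2}\big(2bh/q+\iota^{-2}\big).$$
Since $\|w'\|_\Sigma\ge1/2$ and $h\le\sqrt q$,
$$|\alpha'|\ge\frac{|u\cdot\bar v|}{2\|\bar v\|}\ge\frac{b/8}{2b/\sqrt q+\iota^{-2}}\ge\min\big(\sqrt q/32,\ \iota^2b/16\big).\qquad∎$$

**Lemma 5 (Stage 1).** *With probability at least $1-C\iota e^{-\iota}$, Stage 1 ends with $|\alpha|\ge\sqrt{q(\hat\gamma)}/32$ and $\|w\|_\Sigma\le2$.*

*Proof.* Lemma 4 applies to $\gamma=\hat\gamma$, because $\gamma_0\le\hat\gamma\le4N\le\kappa B$. We use its notation.

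In whitened coordinates, the perturbation $\hat\gamma x/\iota$ is $\hat\gamma\Sigma g/\iota$. We have $\|\hat\gamma\Sigma\|_F\le4$, and so $A_{\hat\gamma}\preceq\hat\gamma\Sigma\preceq4A_{\hat\gamma}$. The perturbed overlap $\tilde\alpha$ is therefore Gaussian, with mean $\alpha$ and standard deviation in $[h/\iota,4h/\iota]$. With high probability, the perturbation has $\Sigma$-norm at most $C/\sqrt\iota\le1$, and $|\tilde\alpha-\alpha|\le Ch/\sqrt\iota\le h/64$. By Lemma 3 and induction, every round then has an input of $\Sigma$-norm at most $3$. Lemma 2 gives $b\ge|\tilde\alpha|$.

Whatever the past, the bound on the Gaussian density gives $\mathbb P(|\tilde\alpha|<h/(4\iota))\le1/5$. So, except with probability $5^{-\iota}$, one of the first $\iota$ rounds has $|\tilde\alpha|\ge h/(4\iota)$. By Lemma 4, that round ends with $|\alpha|\ge\min(\sqrt q/32,\ \iota h/64)\ge h/32$.

Once $|\alpha|\ge h/32$, we have $|\tilde\alpha|\ge|\alpha|/2$, and Lemma 4 gives $|\alpha'|\ge\min(\sqrt q/32,\ e|\alpha|)$. By (6), $\sqrt q/h\le q^{-1/2}\le B\le e^\iota$. So after $\iota$ further rounds the overlap is at least $\sqrt q/32$, and it stays above this level. A union bound over the rounds finishes the proof. ∎

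**Lemma 6 (Stage 2).** *Given the conclusion of Lemma 5, with probability at least $1-C\iota e^{-\iota}$, Stage 2 ends with $|\alpha|\ge\sqrt\rho/32$ and $\|w\|_\Sigma\le2$. It has at most $2\iota$ rounds.*

*Proof.* Every $\gamma$ used lies in $[\gamma_0,2\kappa B]$, so there are at most $\log_2B\le2\iota$ rounds. We show that the invariant $|\alpha|\ge\sqrt{q(\gamma)}/32$ is preserved.

Just after $\gamma$ doubles, we have $\alpha^2\ge q/2048$ with $q=q(\gamma)$. Lemma 2 gives $b\ge2048^{-(k-1)/2}\sqrt q$. For large $\iota$, this is at least $4h/\iota^2$, and also $\iota^2b/16\ge\sqrt q/32$. Lemma 4 restores the invariant, and Lemma 3 bounds the norm.

At termination, $\gamma>\kappa B/(2\hat\tau)\ge\kappa B/3\ge\gamma_1$. Hence $q(\gamma)\ge\rho$. ∎

*Proof of Theorem 1.* By Lemmas 2 and 6, the round in Stage 3 has $|\beta|\ge(\sqrt\rho/32)^{k-1}$. Its parameter $\gamma$ lies in $[\frac23\kappa T,\,2\kappa T]$, so $\operatorname{df}(\gamma)\le4\operatorname{df}(\kappa T)$. Lemma 3 gives
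$$\|\bar v/\beta-u\|^2\le2\sum_ju_j^2e^{-\kappa T\lambda_j}+\frac{C(\operatorname{df}(\kappa T)+\iota^C)}{T}.$$
Rescaling $\bar v/\beta$ to unit length at most doubles its distance from $u$. The empirical normalization adds at most $\iota^C/\sqrt T$ to this distance. This proves the bound on $\operatorname{err}(\hat w)=\operatorname{err}(w)$.

It remains to show that $L(\hat w)\le C\operatorname{err}(w)$. By (2), this holds for either sign if $\sigma$ is even, or if $\operatorname{err}(w)$ exceeds a fixed small constant. Otherwise $\ell_0:=L(-w^\star)$ is a positive constant. By (2), the sign closer to $w^\star$ has loss at most $\ell_0/4$, and the other sign has loss at least $\ell_0/2$. By (F3), with high probability both empirical losses $\frac1{2T}\sum_i(\sigma(\pm w\cdot x_i)-y_i)^2$ are within $\iota^C/\sqrt T<\ell_0/8$ of $L(\pm w)+\varsigma^2/2$. So the closer sign is selected, and (2) applies.

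The total failure probability is at most $C\iota e^{-\iota}\le e^{-\iota/2}$, and the number of samples is $O(\iota B+T)$. ∎

### B.4 Proofs of the corollaries

For any probability vector $s$ and any $n\ge1$,
$$\sum_j\min(1,\gamma s_j)^2\le\gamma Q_s(\gamma),\qquad\sum_js_je^{-ns_j}\le\mathcal E_s(n),\qquad\frac1n\le\mathcal E_s(n).\tag{7}$$
Also $\gamma_+\le N^\star(s)$, because $Q_s\le1$.

*Proof of Corollary 1.* A balanced target satisfies
$$q(\gamma)\ge2\rho\,Q_\lambda(\gamma)\ \text{ for all }\gamma,\qquad\sum_ju_j^2e^{-\kappa T\lambda_j}\le C\sum_j\lambda_je^{-\kappa T\lambda_j}.\tag{8}$$
Here $\gamma_0=\gamma_-$. The first inequality gives $\gamma_1\le\gamma_+$ and, with (7), $\operatorname{df}/q^k\le C\gamma/Q_\lambda^{k-1}$. Thus $N\le CN^\star(\lambda)$. The second inequality, (7), and $\operatorname{df}(n)\le n\,\mathcal E_\lambda(n)$ bound (1) by $C\mathcal E_\lambda(\kappa T)$.

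For a random direction, write $u_j^2=\lambda_j\omega_j^2/Z$, where the $\omega_j$ are independent standard Gaussians and $Z=\sum_j\lambda_j\omega_j^2$. Extend $\omega$ to an infinite sequence. By the strong law of large numbers, $\inf_m\frac1m\sum_{j\le m}\omega_j^2>0$ almost surely. Combining this with Markov's inequality, there is $c=c(\delta)\in(0,1)$ such that with probability at least $1-\delta$,
$$\sum_{j\le m}\omega_j^2\ge cm\ \text{ for all }m,\qquad Z\le\frac1c,\qquad\sum_j\lambda_j\omega_j^2e^{-\kappa T\lambda_j}\le\frac1c\sum_j\lambda_je^{-\kappa T\lambda_j}.$$
Summation by parts gives $\sum_ja_j\omega_j^2\ge c\sum_ja_j$ for every nonincreasing sequence $a\ge0$. Apply this to $a_j=\lambda_j$ and to $a_j=\lambda_j\min(1,\gamma\lambda_j)$. We obtain $Z\ge c$ and $q\ge c^2Q_\lambda$, so (8) holds with $\rho=c^2/2$. ∎

*Proof of Corollary 2.* Let $m=\lceil\log_2d\rceil$. Consider the nonincreasing vectors $\bar s\in\{1,\frac12,\dots,2^{-m}\}^d$ that are constant on each block of indices $[2^i,2^{i+1})$. There are at most $\binom{2m+1}{m}\le4d^2$ of them. For each one, set $\nu=\bar s/\sum_j\bar s_j$ and run Algorithm 1 on the inputs $\operatorname{diag}(\nu)^{1/2}g$. These inputs follow a single index model with spectrum $\nu$ and the same vector $u$. All runs share one stream of $O(\iota B+T)$ samples, and a run that does not finish is discarded.

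*One run succeeds.* On block $i$, let $\bar s$ take the smallest allowed value that is at least $s_{2^i}$. Then $s_j\le\bar s_j\le2s_{\lceil j/2\rceil}+1/d$, so $1\le\sum_j\bar s_j\le5$ and
$$s_j/5\le\nu_j\le2s_{\lceil j/2\rceil}+1/d.$$
The coordinates with $s_j\ge1/(2d)$ carry at least half the mass, so $Q_s(\gamma)\ge\frac14\min(1,\gamma/d)$. Using this, (7) and $\|s\|_2\ge d^{-1/2}$, the quantities of this run satisfy
$$q\ge Q_s/5,\qquad\operatorname{df}(\gamma)\le16\gamma Q_s(\gamma)+2\gamma\min(1,\gamma/d)\le24\gamma Q_s(\gamma),\qquad\gamma_-/4\le\gamma_0\le5\gamma_-.$$
With $\rho=1/10$, it follows that $[\gamma_0,\gamma_1]\subseteq[\gamma_-/4,\,5\gamma_+]$. Changing $\gamma$ by a constant factor changes $Q_s$ by at most that factor, so $N\le CN^\star(s)$. Theorem 1, (7) and $\operatorname{df}(\kappa T)\le\kappa T$ show that this run has error at most $C(\mathcal E_s(\kappa T)+\kappa)$.

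*Selecting a run.* Convert each output to a unit vector $\hat u$ in whitened coordinates. As in Lemma 2, $\mathbb E[\psi(y)(\hat u\cdot g)^k]=(\hat u\cdot u)^k$. By (F3), $T$ new samples estimate all these means to within $1/\iota$, except with probability $4d^2e^{-\iota}\le e^{-\iota/2}$. Return $\Sigma^{-1/2}\hat u$ for the candidate whose estimate is largest in absolute value. If $\hat u_0$ comes from the successful run, then
$$1-|\hat u\cdot u|\le1-|\hat u\cdot u|^k\le k(1-|\hat u_0\cdot u|)+2/\iota .$$
Since the error of the output is $2(1-|\hat u\cdot u|)$, the claim follows. ∎

## C Proofs of the Lower Bounds

Sections C.1–C.3 prove Theorem 2. Let $\bar D=D+2$, fix $\gamma\ge2\bar D^2\gamma_-$, and write $Q=Q_s(\gamma)$. Since $Q_s(\gamma_-)=\|s\|_2=1/\gamma_-$,
$$\gamma Q\ge2\bar D^2.\tag{9}$$
Call $j$ a *head* index if $s_j>1/\gamma$, and a *tail* index otherwise. The definition of $Q$ gives
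$$\sum_{\text{head}}s_j\le Q,\qquad\sum_{\text{tail}}s_j^m\le Q\gamma^{-(m-1)}=Q^m(\gamma Q)^{-(m-1)}\quad(m\ge2).\tag{10}$$
We condition throughout on the signs of the head coordinates, and our bounds do not depend on their values. Whitening preserves degree, so we regard $f$ as a polynomial in $g_1,\dots,g_n$. We may assume $\mathbb E\|f\|_F^2<\infty$.

### C.1 From correlations to cumulants

Let $\ell(y,z)=p(y\mid z)/p(y)$ be the likelihood ratio. Since $\sigma$ is bounded and $\varsigma>0$, we have $\phi(y)\le\ell(y,z)\le1/\phi(y)$ with $\phi(y)=e^{-C(1+|y|)}$. By the definition of the generative exponent,
$$\ell(y,z)=1+\sum_{m\ge k}a_m(y)\frac{He_m(z)}{\sqrt{m!}},\qquad K:=\sum_{m\ge k}\mathbb E\frac{a_m(y)^2}{\phi(y)}\le\mathbb E\,\phi(y)^{-3}<\infty.$$
For $t\ge1$, let $W_t$ be the maximum of $\|\operatorname{cum}(u^{\otimes2},u^{\otimes m_1},\dots,u^{\otimes m_t})\|_F^2$ over all $m_i\ge k$ with $\sum_im_i\le D$. The cumulant is taken entrywise, and $W_t=0$ if there are no such $m_i$. Let $W_0=\|\mathbb E\,uu^\top\|_F^2$.

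**Lemma 7.** *Every degree-$D$ estimator satisfies $\big(\mathbb E\langle f,uu^\top\rangle\big)^2\le\mathbb E\|f\|_F^2\cdot\sum_{t\ge0}(nK)^tW_t$.*

*Proof.* Because $\|u\|=1$, the labels are independent of $u$. Condition on them. Given $u$, the $g_i$ are then independent, with densities $1+\Phi_i:=\ell(y_i,u\cdot g_i)$ relative to $N(0,I)$. Let $E_i^u$ integrate out $g_i$ under this law, and let $E_i^0$ integrate it out under $N(0,I)$. Write $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ for the standard Gaussian inner product and norm, and put $\phi_I=\prod_{i\in I}\phi(y_i)$.

Fix an entry $F$ of $f$, and the corresponding entry $U$ of $uu^\top$. Given $u$, the Hoeffding components
$$F_I^u=\prod_{i\in I}(1-E_i^u)\prod_{i\notin I}E_i^u\,F,\qquad I\subseteq[n],$$
are orthogonal and sum to $F$. Each depends only on $(g_i)_{i\in I}$, so $\mathbb E[F^2\mid u]\ge\sum_I\phi_I\|F_I^u\|_0^2$.

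Apply the orthogonal projection $\prod_{i\in I}(1-E_i^0)$ to $F_I^u$, and use $(1-E_i^0)(1-E_i^u)=1-E_i^0$. Jensen's inequality in $u$ then gives
$$\mathbb EF^2\ge\sum_I\phi_I\|G_I\|_0^2,\qquad G_I:=\prod_{i\in I}(1-E_i^0)\ \mathbb E_u\prod_{i\notin I}E_i^u\,F.\tag{11}$$
Each $G_I$ is a polynomial of degree at most $D$.

Next, define the function $\mathcal K_I=\operatorname{cum}(U,(\Phi_i)_{i\in I})$ of $(g_i)_{i\in I}$, where the cumulant is over $u$. By multilinearity, $E_i^0\mathcal K_I=0$ for $i\in I$. Applying (3) pointwise with $X_0=U$ and $X_i=1+\Phi_i$ gives
$$\mathbb E[FU]=\Big\langle F,\ \mathbb E_u\,U\prod_i(1+\Phi_i)\Big\rangle_0=\sum_I\Big\langle\mathcal K_I,\ \mathbb E_u\prod_{i\notin I}E_i^uF\Big\rangle_0=\sum_I\langle\mathcal K_I,G_I\rangle_0 .$$
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$. Cauchy–Schwarz and (11) give
$$(\mathbb E[FU])^2\le\mathbb EF^2\cdot\sum_I\|\Pi\mathcal K_I\|_0^2/\phi_I.$$

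Finally, $\Phi_i=\sum_{m\ge k}a_m(y_i)J_m(u^{\otimes m})$. By Section A.2, the sum of $\|\Pi\mathcal K_I\|_0^2$ over all entries $U$ equals
$$\sum_{\substack{m_i\ge k\ (i\in I)\\ \sum m_i\le D}}\ \prod_{i\in I}a_{m_i}(y_i)^2\ \big\|\operatorname{cum}\big(u^{\otimes2},(u^{\otimes m_i})_{i\in I}\big)\big\|_F^2 .$$
After division by $\phi_I$, its mean over the labels is at most $K^{|I|}W_{|I|}$. Apply Cauchy–Schwarz over the entries and the labels, and note that at most $n^t$ sets $I$ have size $t$. ∎

### C.2 Bounding the cumulants

**Lemma 8.** *We have $W_0\le\frac32Q^2$, and $W_t\le2Q^2\big(\bar D^6Q^{k-1}/\gamma\big)^t$ for $t\ge1$.*

*Proof.* By (9) and (10),
$$W_0=\Big(\sum_{\text{head}}s_j\Big)^2+\sum_{\text{tail}}s_j^2\le Q^2+Q/\gamma\le\tfrac32Q^2.$$

Now let $t\ge1$ and $M=2+\sum_im_i$, so that $2+kt\le M\le\bar D$. The cumulant tensor has $M$ positions, divided into $t+1$ groups. Its entry at $(j_1,\dots,j_M)$ equals $\pm\prod_a\sqrt{s_{j_a}}$ times the cumulant of $t+1$ products of tail signs. The square of the latter is at most $(t+1)^{2(t+1)}\le\bar D^{4t}$. The entry vanishes unless both of the following hold.

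1. Every tail index occurs an even number of times. Otherwise, flipping its sign negates the cumulant without changing the law of $u$.
2. The $t+1$ groups are connected through shared tail indices. Otherwise, they split into independent families.

To each nonzero entry we associate a graph on the $M$ positions: join each position that holds a tail index to the next position holding the same index, if there is one. By condition 1, the isolated vertices are exactly the head positions. Every other component is a path, whose $m\ge2$ vertices hold a single tail index and which has $m-1$ edges. By condition 2, the total number $r$ of edges is at least $t$.

By (10), the sum of $\prod_as_{j_a}$ over the entries with a given graph is at most $Q^M(\gamma Q)^{-r}$. There are at most $\bar D^{2r}$ graphs with $r$ edges. Using (9) and $Q\le1$, the squared Frobenius norm is at most
$$\bar D^{4t}Q^M\sum_{r\ge t}\Big(\frac{\bar D^2}{\gamma Q}\Big)^r\le2\bar D^{6t}Q^{2+kt}(\gamma Q)^{-t}.\qquad∎$$

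### C.3 Proof of Theorem 2

Suppose that
$$n\le\frac{\gamma}{5K\bar D^6Q^{k-1}}.\tag{12}$$
Lemma 8 gives $\sum_t(nK)^tW_t\le\frac32Q^2+2Q^2\sum_{t\ge1}5^{-t}=2Q^2$. With $R^2=\mathbb E\|f\|_F^2$, Lemma 7 yields
$$\mathbb E\|f-uu^\top\|_F^2\ge R^2-2\sqrt2\,QR+1\ge1-2Q^2.$$
It remains to choose $\gamma\ge2\bar D^2\gamma_-$ so that (12) holds and $Q\le1/2$. Let $\gamma^\circ$ attain the maximum that defines $N^\star(s)$.

If $\gamma^\circ\ge2\bar D^2\gamma_-$, take $\gamma=\gamma^\circ$. Then $\gamma_-<\gamma\le\gamma_+$, so $Q\le1/2$ by continuity. Also $\gamma/Q^{k-1}=N^\star(s)$, so (12) holds for small $c$.

Otherwise take $\gamma=2\bar D^2\gamma_-$. In this case $N^\star(s)\le2\bar D^2\|s\|_2^{-k}$ and $Q\le2\bar D^2\|s\|_2$. Hence
$$\gamma/Q^{k-1}\ge(2\bar D^2)^{2-k}\|s\|_2^{-k}\ge(2\bar D^2)^{1-k}N^\star(s),$$
which gives (12) for small $c$. The hypothesis $1\le cN^\star(s)\bar D^{-2k-4}$ also implies $\|s\|_2\le(2c)^{1/k}\bar D^{-2}$. Therefore $Q\le1/2$ for small $c$. ∎

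### C.4 Proof of Theorem 3

We use Assouad's method. For $i\le\lfloor d/2\rfloor$, let $p_i=(\sqrt{\lambda_{2i-1}},\sqrt{\lambda_{2i}})$. Choose $p_i'\in\mathbb R^2$ of the same length, at distance
$$\Delta_i=c_1\min\big(\sqrt{\lambda_{2i}},\,n^{-1/2}\big)$$
from $p_i$, where $c_1\le1/2$ is a small constant. Draw $u$ by setting $(u_{2i-1},u_{2i})$ to $p_i$ or $p_i'$, independently and uniformly. If $d$ is odd, set $u_d=\sqrt{\lambda_d}$.

Every such $u$ is a unit vector with $u_j/\sqrt{\lambda_j}\in[1/2,3/2]$, so the target is balanced. Let $\hat u$ be the entrywise absolute value of $\Sigma^{1/2}\hat w$. Since $u$ has positive entries, $\|\hat u-u\|^2\le\operatorname{err}(\hat w)$.

By (2), changing the $i$th pair changes the law of the $n$ samples by a Kullback–Leibler divergence of at most $Cn\Delta_i^2/\varsigma^2$. For small $c_1$ this is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Every test between $p_i$ and $p_i'$ therefore errs with probability at least $1/4$. Applying this to the test that picks the point nearer to $(\hat u_{2i-1},\hat u_{2i})$ gives
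$$\mathbb E\|\hat u-u\|^2\ge\sum_i\frac{\Delta_i^2}{16}\ge\frac{c_1^2}{32}\sum_{j\ge2}\min(\lambda_j,1/n)\ge\frac{c_1^2}{32}\Big(\mathcal E_\lambda(n)-\frac1n\Big),$$
where the second inequality uses $\lambda_{2i+1}\le\lambda_{2i}$. Some target in the support of the prior has at least this expected error. ∎
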